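# An Osgood Criterion for the Lipschitz Stability of Bayes' Rule in Length Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constants obtained by Sprungk for the map from prior to posterior grow like a negative power of the evidence $Z$. We determine how far this growth can be reduced by changing the distance, admitting every length metric that induces the total variation or the weak topology. On any Polish space with at least two points, and for any nondecreasing $\omega\ge1$, a constant of order $\omega(\log(1/Z))$ is attainable for all priors and likelihoods if and only if $\int^\infty ds/\omega(s)<\infty$. Likelihoods take values in $(0,1]$. In the weak topology they are also assumed Lipschitz, and their Lipschitz constant enters under the logarithm. Thus $\log^{1+\epsilon}(1/Z)$ is attainable and $\log(1/Z)$ is not. We also settle the corresponding question for Lipschitz log-likelihoods on closed convex subsets of separable Banach spaces. Finally, Hilbertian distances that control the masses of atoms and are Lipschitz in the log-likelihood cannot improve on $Z^{-1/2}$.

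**Mathematics Subject Classification:** 60B10, 62F15, 62G35, 65N21

## 1 Introduction

A prior is rarely known exactly, so one would like to control the error of a posterior by the error of the prior. Sprungk [14] established bounds of this kind in the total variation, Hellinger and Wasserstein distances and in the Kullback–Leibler divergence. All his constants contain a factor $Z^{-1}$ or $Z^{-2}$, where $Z$ is the evidence. He concluded that Bayesian inference becomes more sensitive as the data become more informative. Inverse powers of the evidence remain in the later theory for integral probability metrics [7], and Cvetković and Lie [3] proved lower bounds containing such powers for the four distances of [14].

These constants can be very large. The evidence of $n$ observations may be exponentially small in $n$, whereas $\log(1/Z)$ is at most the prior mean of the negative log-likelihood. Lower bounds for particular distances do not tell us whether the blow-up is caused by Bayes' rule or by the way errors are measured.

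We therefore treat the distance as the unknown. We keep the notion of convergence, total variation or weak, and require that distances be measured along paths. Within this class we find exactly which growth rates are attainable by a single metric, for all priors and likelihoods at once. The power $Z^{-1}$ can be replaced by $\log^{1+\epsilon}(1/Z)$, but neither by $\log(1/Z)$ nor by $\log(1/Z)\log\log(1/Z)$. The dividing line is Osgood's criterion [11] for the blow-up of $\dot s=\omega(s)$ in finite time.

The reason is that a Lipschitz bound for Bayes' rule limits the speed at which the log-evidence can change along a path of priors. In both topologies, a region without prior mass can acquire mass under an arbitrarily small perturbation. Hence the log-evidence must be able to reach infinity along a path of finite length.

Section 2 states the results. Section 3 constructs the metrics, and Section 4 proves the matching lower bound. Section 5 treats Lipschitz log-likelihoods and Gaussian priors, and Section 6 treats distances that embed in $L^q$. Related work is discussed in Section 7.

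## 2 Setting and Main Results

Let $(E,d_E)$ be a complete separable metric space with at least two points, and let $\mathcal P(E)$ be the set of its Borel probability measures. We write $\mu(f)=\int f\,d\mu$. For a measurable negative log-likelihood $\Phi\colon E\to[0,\infty)$ put
$$
\mu_\Phi(dx)=\frac1Z e^{-\Phi(x)}\mu(dx),\qquad Z=\mu(e^{-\Phi}),\qquad S_\Phi(\mu)=\log\frac1Z .
$$
Jensen's inequality gives $0\le S_\Phi(\mu)\le\mu(\Phi)\le\|\Phi\|_\infty$. Updating twice gives
$$
S_\Psi(\mu_\Phi)=S_{\Phi+\Psi}(\mu)-S_\Phi(\mu). \tag{1}
$$

The total variation distance $d_{\rm TV}(\mu,\nu)$ is the supremum of $|\mu(f)-\nu(f)|$ over measurable $f\colon E\to[0,1]$. Restricting to $\mathrm{Lip}(f)\le1$ defines $\overline W_1\le d_{\rm TV}$. This is the $1$-Wasserstein distance for the bounded metric $\min(1,d_E)$. It is complete and induces the weak topology [15, Chapter 6]. We write $W_q$ for the Wasserstein distances of $d_E$ itself.

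A metric $d$ on $\mathcal P(E)$ is a *length metric* if $d(\mu,\nu)$ is the infimum of the lengths of continuous paths from $\mu$ to $\nu$. Both $d_{\rm TV}$ and $\overline W_1$ are length metrics, and the Hellinger distance is within a constant factor of one. Our lower bounds concern the *sensitivity*
$$
\Lambda_d(\mu,\Phi)=\limsup_{\tilde\mu\to\mu}\frac{d(\mu_\Phi,\tilde\mu_\Phi)}{d(\mu,\tilde\mu)} .
$$
They therefore apply to local Lipschitz constants on neighborhoods of any size.

A *rate* is a nondecreasing function $\omega\colon[0,\infty)\to[1,\infty)$. The decisive condition is
$$
\int_0^\infty\frac{ds}{\omega(s)}<\infty. \tag{O}
$$

**Main results.** The central statement is the following.

**Theorem 1.** For every rate $\omega$ the following are equivalent.

(i) Condition (O) holds.

(ii) There are a length metric $d$ inducing the total variation topology and a constant $C$ such that, for all $\mu,\tilde\mu\in\mathcal P(E)$ and all measurable $\Phi\ge0$,
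$$
d(\mu_\Phi,\tilde\mu_\Phi)\le C\,\omega\Big(\log\frac1Z\Big)\,d(\mu,\tilde\mu).
$$

(iii) There are a length metric $d$ inducing the weak topology and a constant $C$ such that, for all $\mu,\tilde\mu\in\mathcal P(E)$ and all $\Phi\ge0$ with $\mathrm{Lip}(e^{-\Phi})<\infty$,
$$
d(\mu_\Phi,\tilde\mu_\Phi)\le C\,\omega\Big(\log\frac{1+\mathrm{Lip}(e^{-\Phi})}Z\Big)\,d(\mu,\tilde\mu).
$$

Under (O), the metrics can be chosen bounded and complete, with $d\ge d_{\rm TV}$ in (ii), $d\ge\overline W_1$ in (iii), and $C$ depending only on $\omega$.

The assumptions on the likelihood are those of [14, Theorems 8 and 15]. There the constants are of order $Z^{-1}$ and $(1+\mathrm{Lip}(e^{-\Phi}))^2/\min(Z,\tilde Z)^2$, where $\tilde Z=\tilde\mu(e^{-\Phi})$.

Three further results complete the picture.

1. If (O) fails, the bounds fail in every neighborhood of every prior without full support. For infinite $E$ they fail at a generic prior, even with a prior-dependent constant (Theorem 11 and Corollary 12).
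2. On closed convex subsets of separable Banach spaces, adding a term $C\,\mathrm{Lip}(\Phi)$ to the constant does not remove the need for (O) in the weak topology. A factor $1+\mathrm{Lip}(\Phi)$ removes it precisely when the set is bounded and $\omega$ is unbounded (Theorem 13).
3. Convexity, or an embedding in $L^q$ together with two mild conditions, forces a power of $Z$ (Remark 2 and Theorem 15).

| Class of distances | Attainable | Impossible |
|---|---|---|
| $d^q$ jointly convex, $q\ge1$, at least three points in $E$ | $Z^{-1/q}$ | $o(Z^{-1/q})$ |
| Embeddable in $L^q$, $q\ge2$, as in Theorem 15 | $Z^{-1/q}$ | $o(Z^{-1/q})$ |
| Length metrics as in Theorem 1 | $\omega(\log\frac1Z)$ with (O) | $\omega(\log\frac1Z)$ without (O) |

*Table 1: Growth of the worst-case Lipschitz constant as $Z\to0$.*

**Remark 2 (Convex distances).** Let $\mathcal D$ be a jointly convex divergence. Let $\nu,\tilde\nu$ both give mass $1/2$ to a point $x_0$, with $0<\mathcal D(\nu,\tilde\nu)<\infty$. For $z\in(0,1)$ put
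$$
\mu=(1-z)\delta_{x_0}+z\nu,\qquad\tilde\mu=(1-z)\delta_{x_0}+z\tilde\nu .
$$
Let $e^{-\Phi}$ equal $z/(2-z)$ at $x_0$ and $1$ elsewhere. Both evidences equal $z$, and the posteriors are $\nu$ and $\tilde\nu$. Convexity gives $\mathcal D(\mu,\tilde\mu)\le z\,\mathcal D(\nu,\tilde\nu)$, so the constant for $\mathcal D$ is at least $1/Z$. This covers integral probability metrics, $f$-divergences and $W_q^q$.

**Remark 3 (Why length metrics).** Some restriction on $d$ is needed to make the question meaningful. The bound $2/Z$ of [14, Theorem 8] immediately gives the constant $(2/Z)^\theta$ for the metric $d_{\rm TV}^\theta$, $0<\theta<1$. It also gives $1+\log(2/Z)$ for the metric $1/\log(e/d_{\rm TV})$. These inequalities contain no new information, and in these metrics every nonconstant path has infinite length. The length condition excludes such rescalings.

## 3 Stability with Logarithmic Constants

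We call a rate $w$ *regular* if $w(s+t)\le w(s)w(t)$ and $w(s)\le e^s$ for all $s,t\ge0$. A regular rate is continuous, has $w(0)=1$, and satisfies
$$
\min(1,e^{s-s_*})\le\frac{w(s)}{w(s_*)}\qquad\text{for all }s,s_*\ge0. \tag{2}
$$
It suffices to construct metrics for regular rates.

**Lemma 4.** For every rate $\omega$ there are a regular rate $w$ and a constant $M$ with $w\le M\omega$, such that $w$ is unbounded if $\omega$ is, and $w$ satisfies (O) if $\omega$ does.

*Proof.* For $M\ge2$ define
$$
w(t)=\inf\Big\{e^{s_0}\prod_{i=1}^n M\omega(s_i):\ n\ge0,\ s_i\ge0,\ s_0+\dots+s_n\ge t\Big\}.
$$
This function is nondecreasing, and $1\le w(t)\le\min(e^t,M\omega(t))$. Merging two tuples, with their entries $s_0$ added, proves submultiplicativity.

A tuple of value at most $R$ has $n\le\log_2R$, $s_0\le\log R$, and $\omega(s_i)\le R$ for $i\ge1$. If $\omega$ is unbounded, this bounds $\sum s_i$ in terms of $R$. Hence $w$ is unbounded.

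Now assume (O). Put $u(k)=1/\omega((k-1)_+)$ and $\Sigma=\sum_{k\ge0}u(k)<\infty$, and take $M\ge2\Sigma$. Given an integer $k$ and a tuple with $\sum s_i\ge k$, choose integers $0\le k_i\le\lceil s_i\rceil$ with sum $k$. Then $s_i\ge(k_i-1)_+$. Consequently,
$$
\frac1{w(k)}\le\sum_{n\ge0}\ \sum_{k_0+\dots+k_n=k}e^{1-k_0}\prod_{i=1}^n\frac{u(k_i)}M .
$$
Summing over $k$ gives
$$
\sum_{k\ge0}\frac1{w(k)}\le\sum_{k_0\ge0}e^{1-k_0}\sum_{n\ge0}(\Sigma/M)^n<\infty. \qquad\square
$$

Fix a regular rate $w$. We use three classes of nonnegative functions $\Phi$, each with a weight:
$$
\begin{aligned}
\mathcal C_1&=\{\Phi\text{ measurable}\}, & b_1(\Phi,s)&=w(s),\\
\mathcal C_2&=\{\mathrm{Lip}(e^{-\Phi})<\infty\}, & b_2(\Phi,s)&=w\big(s+\log(1+\mathrm{Lip}(e^{-\Phi}))\big),\\
\mathcal C_3&=\{\mathrm{Lip}(\Phi)<\infty\}, & b_3(\Phi,s)&=(1+\mathrm{Lip}(\Phi))\,w(s).
\end{aligned}
$$
Note that $\mathrm{Lip}(e^{-\Phi-\Psi})\le\mathrm{Lip}(e^{-\Phi})+\mathrm{Lip}(e^{-\Psi})$. It follows that each class is closed under addition, and that each weight satisfies
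$$
b_i(\Phi+\Psi,s+t)\le b_i(\Phi,s)\,b_i(\Psi,t),\qquad 1\le b_i(\Phi,s)\le b_i(\Phi,s+t)\le e^t\,b_i(\Phi,s). \tag{3}
$$

A path $(\mu_t)_{t\in[0,T]}$ is *$i$-admissible with speed* $v\in L^1(0,T)$, $v\ge0$, if for every $\Phi\in\mathcal C_i$ the function $t\mapsto S_\Phi(\mu_t)$ is absolutely continuous and
$$
\Big|\frac d{dt}S_\Phi(\mu_t)\Big|\le v(t)\,b_i\big(\Phi,S_\Phi(\mu_t)\big)\qquad\text{for a.e. }t. \tag{4}
$$
Let $d_i(\mu,\nu)\in[0,\infty]$ be the infimum of $\int v$ over all such paths from $\mu$ to $\nu$.

Reversal and concatenation of paths give symmetry and the triangle inequality. An admissible path satisfies $d_i(\mu_t,\mu_{t'})\le\int_t^{t'}v$, so it is continuous and has length at most $\int v$. Hence $d_i$ is a length metric whenever it is finite and separates points.

We have $\mathcal C_3\subset\mathcal C_2\subset\mathcal C_1$ and $b_1\le b_2\le b_3$ where these are defined, since $\mathrm{Lip}(e^{-\Phi})\le\mathrm{Lip}(\Phi)$. Therefore $d_3\le d_2\le d_1$.

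**Lemma 5.** Let $\Phi\in\mathcal C_i$ and $\beta=b_i(\Phi,S_\Phi(\mu))$. If $d_i(\mu,\tilde\mu)<1/(2\beta)$, then
$$
d_i(\mu_\Phi,\tilde\mu_\Phi)\le4\beta\,d_i(\mu,\tilde\mu).
$$
If $d_i$ is bounded by $\Delta$, the bound holds for all $\tilde\mu$, with $\max(4,2\Delta)$ in place of $4$.

*Proof.* Take an admissible path from $\mu$ to $\tilde\mu$ with $\int v\le1/(2\beta)$, and put $u(t)=S_\Phi(\mu_t)-S_\Phi(\mu)$. By (3) and (4), $|u'|\le\beta v\,e^{u_+}$. Thus $1-e^{-u_+}\le\beta\int v\le1/2$, and so $b_i(\Phi,S_\Phi(\mu_t))\le2\beta$ along the path.

Let $\Psi\in\mathcal C_i$. Write $s(t)=S_\Phi(\mu_t)$ and $\sigma(t)=S_\Psi((\mu_t)_\Phi)$. By (1), $s+\sigma=S_{\Phi+\Psi}(\mu_t)$. Hence $\sigma$ is absolutely continuous, and
$$
|\sigma'|\le v\,\big[b_i(\Phi+\Psi,s+\sigma)+b_i(\Phi,s)\big]\le2v\,b_i(\Phi,s)\,b_i(\Psi,\sigma)\le4\beta v\,b_i(\Psi,\sigma).
$$
The path of posteriors is therefore admissible with speed $4\beta v$, which proves the first claim. For the second, note that $\Delta\le2\Delta\beta\,d_i(\mu,\tilde\mu)$ whenever $d_i(\mu,\tilde\mu)\ge1/(2\beta)$. $\square$

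Condition (O) enters when we identify the topology. Put $\Omega(s)=\int_s^\infty dt/w(t)$.

**Lemma 6.** We have $d_{\rm TV}\le4d_1$ and $\overline W_1\le8d_3\le8d_2$. If $w$ satisfies (O), then
$$
d_1\le2\,\Omega\Big(\log\frac2{d_{\rm TV}}\Big),\qquad d_2\le2\,\Omega\Big(\log\frac2{\overline W_1}\Big).
$$

*Proof.* For $f\colon E\to[0,1]$ define $e^{-\Phi}=(1+f)/2$. Then $S_\Phi\le\log2$, so $w(S_\Phi)\le2$, and $\mu_t(f)=2e^{-S_\Phi(\mu_t)}-1$. Along a $1$-admissible path this gives $|\frac d{dt}\mu_t(f)|\le4v$. If $\mathrm{Lip}(f)\le1$, then $\mathrm{Lip}(\Phi)\le1$, and along a $3$-admissible path we get $|\frac d{dt}\mu_t(f)|\le8v$. This proves the first claim.

For the upper bounds let $\mu\ne\nu$, $\mu_t=(1-t)\mu+t\nu$ and $\tau=\min(t,1-t)$. For $i=1$ put $\epsilon=d_{\rm TV}(\mu,\nu)$ and $N=1$. For $i=2$ put $\epsilon=\overline W_1(\mu,\nu)$ and $N=1+\mathrm{Lip}(e^{-\Phi})$.

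The positive affine function $Z_t=\mu_t(e^{-\Phi})$ satisfies $|Z_t'|\le N\epsilon$ and $|Z_t'|\le\max(Z_0,Z_1)\le Z_t/\tau$. With $s=\log(N/Z_t)$, inequality (2) yields
$$
\Big|\frac d{dt}S_\Phi(\mu_t)\Big|\le\frac1\tau\min(1,\epsilon\tau e^s)\le\frac{w(s)}{\tau\,w(\log\frac1{\epsilon\tau})}.
$$
Here $w(s)=b_i(\Phi,S_\Phi(\mu_t))$. So the path is admissible with speed $v=1/(\tau\,w(\log\frac1{\epsilon\tau}))$, and $\int_0^1v=2\Omega(\log(2/\epsilon))$. $\square$

*Proof of Theorem 1, (i) implies (ii) and (iii).* Take $w$ from Lemma 4. By Lemma 6, $d_1$ and $d_2$ are bounded by $2\Omega(0)$ and are uniformly equivalent to $d_{\rm TV}$ and $\overline W_1$, respectively. They are thus complete length metrics with the required topologies. Lemma 5 and $w\le M\omega$ give the stability bounds. We take $d=4d_1$ in (ii) and $d=8d_2$ in (iii). $\square$

**Example 7.** The rate $w(s)=(1+s/2)^2$ is regular, with $\Omega(s)=4/(2+s)$. Hence $\frac14d_{\rm TV}\le d_1\le3$, and for all $\mu,\tilde\mu,\Phi$,
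$$
d_1(\mu_\Phi,\tilde\mu_\Phi)\le6\Big(1+\frac12\log\frac1Z\Big)^2d_1(\mu,\tilde\mu).
$$
If $\Phi$ is a sum of $n$ nonnegative terms with uniformly bounded prior means, the constant is $O(n^2)$.

The metric $d_1$ is canonical. Up to a constant, it is the smallest length metric above $d_{\rm TV}$ with the given sensitivity.

**Proposition 8.** Let $w$ be regular and satisfy (O). If $d\ge d_{\rm TV}$ is a length metric with $\Lambda_d(\mu,\Phi)\le Cw(S_\Phi(\mu))$ for all $\mu$ and $\Phi$, then $d_1\le8Cd$. Moreover, for mutually singular $\mu,\nu$ and $0<\epsilon\le1$,
$$
\Omega\Big(\log\frac1\epsilon\Big)\le d_1\big(\mu,(1-\epsilon)\mu+\epsilon\nu\big)\le2\,\Omega\Big(\log\frac1\epsilon\Big). \tag{5}
$$

*Proof.* Taking $\Phi=0$ shows $C\ge1$. Put $V(m)=m\,w(\log(1/m))$ and $V(0)=0$. Let $(\mu_t)$ be $1$-Lipschitz for $d$, and let $A$ be a Borel set. Then $m(t)=\mu_t(A)$ is $1$-Lipschitz. We claim that $|m'|\le4CV(m)$ at every interior point of differentiability.

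If $m=0$ there, then $m'=0$. If $m>1/2$, then $|m'|\le1\le2V(m)$. If $0<m\le1/2$, we freeze this value of $m$ and take
$$
e^{-\Phi}=\mathbf 1_A+\frac m{1-m}\mathbf 1_{A^c}.
$$
The evidence is $2m$. The posterior probability of $A$, as a function of its prior probability, has derivative $1/(4m(1-m))$ at $m$. Since $d\ge d_{\rm TV}$, we obtain $|m'|/(4m)\le Cw(\log(1/m))$, as claimed.

Now let $\Phi$ be arbitrary, and write $Z_t=\int_0^1\mu_t(e^{-\Phi}>y)\,dy$. Since $V$ is nondecreasing and $V(m)/m$ is nonincreasing, $V(m)\le V(Z_t)(1+m/Z_t)$ for all $m$. Integrating the claim in time and over $y$ gives
$$
|Z_{t'}-Z_t|\le8C\int_t^{t'}V(Z_u)\,du .
$$
So the path is $1$-admissible with speed $8C$. As $d$ is a length metric, $d_1\le8Cd$.

The upper bound in (5) follows from Lemma 6. For the lower bound choose $A$ with $\mu(A)=0$ and $\nu(A)=1$, and let $e^{-\Phi}=\mathbf 1_A+\kappa\mathbf 1_{A^c}$ with $0<\kappa<1$. By (4), the map $\Omega\circ S_\Phi$ is $1$-Lipschitz for $d_1$. Now let $\kappa\to0$. $\square$

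**Remark 9 (Which perturbations are small).** Estimate (5) is the price of the improvement. Contamination by a singular measure becomes expensive, and Proposition 8 shows that this cannot be avoided.

Light-tailed perturbations keep their usual size. Let $w(s)\ge1+s$, as in Example 7. Suppose that
$$
\mu_t(f)=\mu_0(f)+\int_0^t\mu_u(fh_u)\,du
$$
for all bounded measurable $f$, and that $\mu_t(e^{|h_t|/v(t)})\le e$ for an integrable $v>0$. Jensen's inequality gives
$$
\Big|\frac d{dt}S_\Phi(\mu_t)\Big|\le(\mu_t)_\Phi(|h_t|)\le v(t)\big(1+S_\Phi(\mu_t)\big).
$$
Hence $d_1(\mu_0,\mu_T)\le\int v$. In particular, linear interpolation of log-likelihoods gives $d_1(\mu_\Phi,\mu_{\tilde\Phi})\le2\|\Phi-\tilde\Phi\|_\infty$.

## 4 A Lower Bound for All Length Metrics

In this section $d$ is any length metric inducing the total variation or the weak topology. We assume no quantitative relation between $d$ and any other distance.

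Fix a prior $\mu_*$ with $\operatorname{supp}\mu_*\ne E$ and a neighborhood $U$ of $\mu_*$. Put $g(x)=\operatorname{dist}(x,\operatorname{supp}\mu_*)$.

**Lemma 10.** For each $\ell>0$ there are $r,\tau>0$ and $a\ge1$ with the following property. Let $(\mu_t)_{t\in[0,T]}$ be $1$-Lipschitz for $d$, with $T\le\tau$ and $\mu_T=\mu_*$. Let $\sigma\ge0$, and let $f\colon E\to[0,1]$ be continuous with $f\le e^{-\sigma}/2$ on $\{g<\ell\}$. Define
$$
e^{-\Phi}=\tfrac12\big(f+e^{-\sigma}\big). \tag{6}
$$
If $\mu_t(f)=e^{-\sigma}$ and $\mu_{t'}(f)=e^{-\sigma-a}$, then
$$
|t-t'|\,\sup_{\mu\in U}\Lambda_d(\mu,\Phi)\ge r.
$$

*Proof.* The set $\{\nu:\nu(g\ge\ell)\ge1/4\}$ is closed in both topologies and does not contain $\mu_*$. Choose $r>0$ such that its distance from $\mu_*$ is at least $2r$.

The topology is induced by $d_{\rm TV}$ or by $\overline W_1\le d_{\rm TV}$. We can therefore choose $\tau$ and $a$ such that the closed $\tau$-ball around $\mu_*$ lies in $U$ and
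$$
d(\mu,\mu_*)\le\tau,\quad d_{\rm TV}(\nu,\mu)\le e^{-a}\quad\Longrightarrow\quad d(\nu,\mu_*)\le r .
$$

For the likelihood (6),
$$
\mu_\Phi=\frac{f\mu+e^{-\sigma}\mu}{\mu(f)+e^{-\sigma}} .
$$
At time $t$, at least half of $\mu_t(f)$ comes from $\{g\ge\ell\}$. The posterior thus gives this set mass at least $1/4$, and it has distance at least $2r$ from $\mu_*$. At time $t'$, the posterior is within $e^{-a}$ of $\mu_{t'}$ in total variation, so it has distance at most $r$ from $\mu_*$. The two posteriors are therefore at least $r$ apart.

The whole path lies in $U$. Let $L=\sup_U\Lambda_d(\cdot,\Phi)$, which we may assume finite. The map $u\mapsto(\mu_u)_\Phi$ has pointwise Lipschitz constant at most $L$ at every point of the interval $[0,T]$. It is hence $L$-Lipschitz, and $L|t-t'|\ge r$. $\square$

**Theorem 11.** If the rate $\omega$ violates (O), then
$$
\sup\Big\{\frac{\Lambda_d(\mu,\Phi)}{\omega(\|\Phi\|_\infty)}:\ \mu\in U,\ \Phi\ge0\text{ bounded},\ \mathrm{Lip}(e^{-\Phi})\le1\Big\}=\infty .
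$$

*Proof.* Suppose that the supremum is at most $C<\infty$. Pick $x_1$ with $g(x_1)>0$. Put $\ell=g(x_1)/2$ and $f=\min(1,(g-\ell)_+)$, and take $r,\tau,a$ from Lemma 10.

For small $\epsilon>0$, the prior $(1-\epsilon)\mu_*+\epsilon\delta_{x_1}$ has distance less than $\tau$ from $\mu_*$. Since $d$ is a length metric, a $1$-Lipschitz path $(\mu_t)_{t\in[0,T]}$ with $T\le\tau$ leads from this prior to $\mu_*$. The function $\mu_t(f)$ is continuous, starts at some value $e^{-s_0}\in(0,1]$, and ends at $0$.

Let $t_j$ be the first time at which it equals $e^{-s_0-ja}$. These times increase with $j$. For $\sigma=s_0+ja$, the likelihood (6) has $\mathrm{Lip}(e^{-\Phi})\le1$ and $\|\Phi\|_\infty\le\sigma+1$. Lemma 10 gives
$$
T\ge\sum_{j\ge0}(t_{j+1}-t_j)\ge\frac rC\sum_{j\ge0}\frac1{\omega(s_0+ja+1)}=\infty,
$$
a contradiction. $\square$

*Proof of Theorem 1, (ii) or (iii) implies (i).* Either bound gives $\Lambda_d(\mu,\Phi)\le C\omega(\|\Phi\|_\infty+\log2)$ for the likelihoods in Theorem 11. Apply that theorem with a Dirac measure $\mu_*$ and the rate $\omega(\cdot+\log2)$. It shows that this rate satisfies (O), and hence so does $\omega$. $\square$

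The obstruction is not confined to exceptional priors.

**Corollary 12.** Let $E$ be infinite, and let $\omega$ violate (O). Consider the priors $\mu$ for which some $C_\mu<\infty$ satisfies
$$
d(\mu_\Phi,\tilde\mu_\Phi)\le C_\mu\,\omega\big(S_\Phi(\mu)\big)\,d(\mu,\tilde\mu)
$$
for all $\tilde\mu$ and all bounded $\Phi\ge0$ with $\mathrm{Lip}(e^{-\Phi})\le1$. These priors form a meager subset of the Baire space $\mathcal P(E)$.

*Proof.* Let $F_n$ be the set of $\mu$ satisfying these inequalities with the constant $n\,\omega(\|\Phi\|_\infty)$. The set in question lies in $\bigcup_nF_n$. Each $F_n$ is closed, because $\mu\mapsto\mu_\Phi$ is continuous in both topologies for these $\Phi$. By Theorem 11, no prior without full support is an interior point of $F_n$.

Such priors are dense. Indeed, $E$ contains infinitely many disjoint nonempty open sets, and any prior can be conditioned on the complement of one of them having arbitrarily small mass. Thus $F_n$ has empty interior. $\square$

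## 5 Stability for Lipschitz Log-Likelihoods

The log-likelihoods used in Theorem 11 become steep. One might hope to escape (O) by letting the bound depend on $\mathrm{Lip}(\Phi)$. For bounds that are affine in $\mathrm{Lip}(\Phi)$, the following theorem says exactly when this works.

**Theorem 13.** Let $E$ be a closed convex subset of a separable Banach space, with at least two points. Let $\alpha\le\omega$ be rates. The following are equivalent.

(i) There are a length metric $d$ inducing the weak topology and a constant $C$ such that, for all $\mu,\tilde\mu$ and all Lipschitz $\Phi\ge0$,
$$
d(\mu_\Phi,\tilde\mu_\Phi)\le C\Big[\mathrm{Lip}(\Phi)\,\alpha\Big(\log\frac1Z\Big)+\omega\Big(\log\frac1Z\Big)\Big]d(\mu,\tilde\mu).
$$

(ii) The rate $\omega$ satisfies (O), or $E$ is bounded and $\alpha$ is unbounded.

*Proof that (ii) implies (i).* Write $K=\mathrm{Lip}(\Phi)$. If $\omega$ satisfies (O), so does $\hat\omega(s)=\min(\omega(s/2),e^{s/2})$. Moreover,
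$$
\hat\omega\big(s+\log(1+K)\big)\le\hat\omega(2s)+\hat\omega\big(2\log(1+K)\big)\le\omega(s)+1+K .
$$
Since $\mathrm{Lip}(e^{-\Phi})\le K$, Theorem 1(iii) for $\hat\omega$ gives (i).

For the second case, let $(X_0,X_1)$ be a coupling of two priors such that $R=\|X_1-X_0\|$ is integrable. Let $\mu_t$ be the law of $X_t=(1-t)X_0+tX_1$. For $t<t'$,
$$
|e^{-\Phi(X_{t'})}-e^{-\Phi(X_t)}|\le\int_t^{t'}KR\,e^{-\Phi(X_u)}du .
$$
Taking expectations shows that $S_\Phi(\mu_t)$ is absolutely continuous, with
$$
\Big|\frac d{dt}S_\Phi(\mu_t)\Big|\le K\,\frac{\mathbb E[R\,e^{-\Phi(X_t)}]}{\mathbb E[e^{-\Phi(X_t)}]}\qquad\text{a.e.} \tag{7}
$$

Let $E$ have diameter $D<\infty$, and let $w\le M\alpha$ be the unbounded regular rate given by Lemma 4. For an optimal coupling, the right side of (7) is at most $K\min(D,W_1e^{S_\Phi(\mu_t)})$. By (2) and Lemma 6,
$$
\tfrac18\overline W_1\le d_3\le\frac D{w(\log(D/W_1))}\le D .
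$$
On a bounded space $W_1$ induces the weak topology. Hence $d_3$ is a bounded length metric inducing this topology. Lemma 5 gives a constant of order $(1+K)\,\alpha(\log(1/Z))$, which proves (i).

*Proof that (i) implies (ii).* Suppose that (i) holds and (ii) fails. Then (O) fails and, after enlarging $C$,
$$
\Lambda_d(\mu,\Phi)\le C\big(\mathrm{Lip}(\Phi)+\omega(\|\Phi\|_\infty)\big) \tag{8}
$$
holds for all $\mu$ in one of the following cases:

- (A) $\alpha$ is bounded, and (8) holds for all bounded Lipschitz $\Phi$;
- (B) $E$ is unbounded, and (8) holds for all bounded $\Phi$ with $\mathrm{Lip}(\Phi)\le1$.

Let $\mu_*=\delta_{x_0}$, $g(x)=\|x-x_0\|$ and $U=\mathcal P(E)$. In case (A) fix $x_1\ne x_0$ and put $\ell=g(x_1)/3$. In case (B) put $\ell=1$. Take $r,\tau,a$ from Lemma 10 and put $c=r/(2aC)$.

*Step 1: distant mass cannot retreat quickly.* Let $(\mu_t)$ be a path as in Lemma 10. Suppose that
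$$
\mu_{t_0}(g\ge\rho)\ge e^{-s},\qquad s\ge a,\qquad 0<\eta\le\rho-\ell,
$$
where $\eta=3s$ in case (B). We claim that some $t_1\in[t_0,T]$ satisfies
$$
\mu_{t_1}(g\ge\rho-\eta)\ge e^{-3s},\qquad t_1-t_0\ge\frac{c\,s}{3s/\eta+\omega(3s)} . \tag{9}
$$

Put $K=3s/\eta$ and $f=\exp(-K(\rho-g)_+)$. Then $f\le e^{-3s}$ on $\{g<\rho-\eta\}$. In particular, $\mu_{t_0}(f)\ge e^{-s}$ and $\mu_T(f)\le e^{-3s}$.

For $\sigma\in[s,2s]$, let $u(\sigma)$ be the first time in $[t_0,T]$ at which $\mu_t(f)=e^{-\sigma}$. This time increases with $\sigma$. With $t_1=u(2s)$ we have
$$
\mu_{t_1}(g\ge\rho-\eta)\ge e^{-2s}-e^{-3s}\ge e^{-3s}.
$$

For $\sigma\in[s,2s-a]$ we have $f\le e^{-3s}\le e^{-\sigma}/2$ on $\{g<\ell\}$. The function $\Phi$ in (6) satisfies $\mathrm{Lip}(\Phi)\le K$ and $\|\Phi\|_\infty\le3s$. Lemma 10 and (8) give
$$
u(\sigma+a)-u(\sigma)\ge\frac r{C(K+\omega(3s))}.
$$
Adding $\lfloor s/a\rfloor\ge s/(2a)$ consecutive increments proves (9).

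*Step 2: iteration.* For $s_0\ge a$ put $s_j=3^js_0$ and
$$
\nu=(1-e^{-s_0})\delta_{x_0}+e^{-s_0}\delta_{x_1}.
$$
As $s_0\to\infty$, we have $d(\nu,\mu_*)\to0$ uniformly in $x_1$. Since $\int_{3s_j}^{9s_j}ds/\omega(s)\le6s_j/\omega(3s_j)$ and (O) fails,
$$
\sum_{j\ge0}\frac{s_j}{\omega(3s_j)}=\infty .
$$
Along any $1$-Lipschitz path from $\nu$ to $\mu_*$ with $T\le\tau$, we apply Step 1 repeatedly. In round $j$ we use $s_j$, $\eta_j$ and $\rho_j$, where $\rho_0=g(x_1)$ and $\rho_{j+1}=\rho_j-\eta_j$.

In case (A) take $\eta_j=\min(\ell,s_j/\omega(3s_j))$, and stop as soon as $\sum\eta_j\ge\ell$. The sum is then at most $2\ell$, so all rounds are permitted. By (9), round $j$ takes time at least $c\eta_j/4$. Since $d$ is a length metric,
$$
d(\nu,\mu_*)\ge\min(\tau,c\ell/4)\qquad\text{for every }s_0\ge a.
$$
This contradicts $d(\nu,\mu_*)\to0$.

In case (B) fix $s_0$ such that $d(\nu,\mu_*)<\tau$ for every $x_1$, and take $\eta_j=3s_j$. Round $j$ takes time at least $cs_j/(2\omega(3s_j))$. Choose $J$ such that these times, for $j\le J$, add up to more than $\tau$. Then choose $x_1$ with $g(x_1)\ge1+\sum_{j\le J}\eta_j$. All these rounds are permitted, so no path of length at most $\tau$ joins $\nu$ to $\mu_*$. This contradicts $d(\nu,\mu_*)<\tau$. $\square$

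A motivating example in [14] is the perturbation of Gaussian priors on function spaces, where the two priors are typically mutually singular. Such perturbations are small in $d_3$.

**Proposition 14.** Let $E$ be a separable Hilbert space, and let $\mu,\tilde\mu$ be Gaussian. For every regular rate with $w(s)\ge\sqrt{1+s}$ we have $d_3(\mu,\tilde\mu)\le2W_2(\mu,\tilde\mu)$. Consequently, for every Lipschitz $\Phi\ge0$,
$$
\overline W_1(\mu_\Phi,\tilde\mu_\Phi)\le64\,\big(1+\mathrm{Lip}(\Phi)\big)\sqrt{1+\log\frac1Z}\;W_2(\mu,\tilde\mu).
$$

*Proof.* We may assume $\varsigma=W_2(\mu,\tilde\mu)>0$. Replace an optimal coupling by the Gaussian measure with the same mean and covariance. This is again a coupling with the same quadratic cost. So $X_1-X_0$ is Gaussian and $\mathbb ER^2=\varsigma^2$.

Let $\lambda_k$ be the eigenvalues of the covariance of $X_1-X_0$, and let $m_k$ be the coordinates of its mean in a corresponding eigenbasis. For $\theta=1/(4\varsigma^2)$ we have $2\theta\lambda_k\le1/2$, and therefore
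$$
\mathbb Ee^{\theta R^2}=\prod_k(1-2\theta\lambda_k)^{-1/2}\exp\Big(\frac{\theta m_k^2}{1-2\theta\lambda_k}\Big)\le e^{2\theta\varsigma^2}\le e .
$$
Let $Q$ denote the quotient in (7). Jensen's inequality for the reweighted law gives $e^{\theta Q^2}\le e^{1+S_\Phi(\mu_t)}$, that is, $Q\le2\varsigma\sqrt{1+S_\Phi(\mu_t)}$. The path is thus $3$-admissible with speed $2\varsigma$.

For the second claim take the regular rate $w(s)=\sqrt{1+s}$ and put $\beta=b_3(\Phi,S_\Phi(\mu))$. The first parts of Lemmas 5 and 6 do not require (O). If $d_3(\mu,\tilde\mu)<1/(2\beta)$, they give the bound $8\cdot4\beta\cdot2\varsigma$. Otherwise $\overline W_1(\mu_\Phi,\tilde\mu_\Phi)\le1\le4\beta\varsigma$. $\square$

## 6 A Lower Bound for Hilbertian Distances

Many convenient distances are obtained by mapping measures, possibly nonlinearly, into a Hilbert space or into $L^q$. The next result excludes logarithmic constants for them, without any assumption of convexity or length.

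Let $x_1,x_2,\dots$ be distinct points of $E$, and let $\mathcal P_0$ be the set of priors supported on finitely many of them.

**Theorem 15.** Let $2\le q<\infty$. Let $d$ be a metric on $\mathcal P(E)$ such that, for all $\mu,\nu\in\mathcal P_0$:

(a) $d(\mu,\nu)=\|J\mu-J\nu\|_{L^q}$ for a fixed map $J$ from $\mathcal P_0$ into a real $L^q$ space;

(b) $|\mu(\{x_i\})-\nu(\{x_i\})|\le d(\mu,\nu)$ for all $i$;

(c) $d(\mu_\Phi,\mu_{\tilde\Phi})\le A\|\Phi-\tilde\Phi\|_\infty$ for a fixed $A$ and all bounded $\Phi,\tilde\Phi$.

Then there are pairs $(\mu,\Phi)$ with arbitrarily small evidence $Z$ and
$$
\Lambda_d(\mu,\Phi)\ge\frac{Z^{-1/q}}{5A}.
$$
The exponent $1/q$ is optimal.

*Proof.* For $n\ge6$ and $\theta\in(0,1)^n$ let $\mu^\theta\propto\sum_{i\le n}e^{-\theta_i}\delta_{x_i}$. By (c), the map $\theta\mapsto J\mu^\theta$ is $A$-Lipschitz for the maximum norm. A Lipschitz map from an open subset of $\mathbb R^n$ into a reflexive Banach space is differentiable almost everywhere [1, Chapters 5 and 6]. Fix a point $\theta$ of differentiability, with partial derivatives $u_1,\dots,u_n\in L^q$.

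For independent random signs $\varepsilon_i$ and real numbers $y_i$,
$$
\mathbb E\Big|\sum_i\varepsilon_iy_i\Big|^q\ge\Big(\sum_iy_i^2\Big)^{q/2}\ge\sum_i|y_i|^q .
$$
Integration gives $\sum_i\|u_i\|^q\le\mathbb E\|\sum_i\varepsilon_iu_i\|^q\le A^q$. Hence $\|u_i\|\le An^{-1/q}$ for some $i$.

Put $m=\mu^\theta(\{x_i\})$, so that $1/(en)\le m\le e/n<1/2$. Let $e^{-\Phi}$ equal $1$ at $x_i$ and $m/(1-m)$ elsewhere. Then $Z=2m$. After adding $h$ to $\theta_i$, the posterior mass of $x_i$ is $1/(1+e^h)$.

By (b), the posterior moves by at least $|h|/4+o(h)$, while the prior moves by $|h|\,\|u_i\|+o(h)$. Thus
$$
\Lambda_d(\mu^\theta,\Phi)\ge\frac{n^{1/q}}{4A}\ge\frac{(2/e)^{1/q}}{4A}Z^{-1/q}\ge\frac{Z^{-1/q}}{5A},
$$
and $Z\le2e/n\to0$.

For optimality take $d(\mu,\tilde\mu)=q\,\|\rho^{1/q}-\tilde\rho^{1/q}\|_{L^q}$, where $\rho,\tilde\rho$ are densities with respect to a dominating measure. Properties (a) and (b) are immediate. Along the linear interpolation from $\Phi$ to $\tilde\Phi$, the logarithmic derivative of the posterior density is bounded by $2\|\Phi-\tilde\Phi\|_\infty$. This gives (c) with $A=2$.

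Finally, apply the inequality
$$
\Big\|\frac u{\|u\|}-\frac{\tilde u}{\|\tilde u\|}\Big\|\le\frac{2\|u-\tilde u\|}{\|u\|}
$$
to $u=(e^{-\Phi}\rho)^{1/q}$ and $\tilde u=(e^{-\Phi}\tilde\rho)^{1/q}$. It yields $d(\mu_\Phi,\tilde\mu_\Phi)\le2Z^{-1/q}d(\mu,\tilde\mu)$. $\square$

The last estimate is a standard normalization argument and holds for all $q\ge1$. Since $d^q$ is an $f$-divergence, it also supplies the first row of Table 1. For $q=2$, the theorem says that the Hellinger distance has the best possible order among Hilbertian distances satisfying (b) and (c).

## 7 Discussion of Related Literature

**Bounds for fixed distances.** Diaconis and Freedman [5] computed the derivative of Bayes' rule in total variation and found a norm of order $1/Z$. Gustafson and Wasserman [9] studied the resulting divergence of sensitivity measures with the sample size, and Gustafson [8] considered a scale of $L^p$ perturbations of the prior.

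The closest works are [14] and [3], which give upper and lower bounds for four fixed distances. Garbuno-Iñigo, Helin, Hoffmann and Hosseini [7] adapt an integral probability metric to the likelihood. Hosseini and Huang [10] use that framework to bound the $W_1$ distance of posteriors by the $W_2$ distance of priors. Remark 2 explains why no single distance of these types can avoid a power of $Z$. To our knowledge, the optimization over all length metrics has not been considered before.

**Distances preserved by Bayes' rule.** Bayes' rule is an isometry for Hilbert's projective metric [2]. This is the geometry of the density ratio classes of DeRobertis and Hartigan [4], whose invariance properties were studied by Wasserman [16]. That metric is infinite for priors with an unbounded density ratio, and so for any two distinct Gaussian measures. Theorem 1 measures how much of this invariance must be given up to recover the usual topologies.

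**Origins of the arguments.** When $E$ has two points, $\mathcal P(E)$ is an interval. The necessity of (O) then reduces to a known observation: the reciprocals of the bi-Lipschitz constants of the iterates of an increasing interval diffeomorphism other than the identity are summable. See Polterovich and Sodin [13]. Lemma 10 extends this mechanism to arbitrary paths of measures, using only the topology near one prior.

Measuring tangent vectors by exponential integrability, as in Remark 9, goes back to Pistone and Sempi [12]. Comparing measures through nonlinear bounds on the expectations of all tests is the idea behind the trade-off functions of Dong, Roth and Su [6]. Condition (4) for $i=1$ is an infinitesimal form of such a comparison. The proof of Theorem 15 uses the classical combination of differentiation and cotype from Banach space geometry [1].

**Scope.** Our lower bounds are worst-case statements over likelihoods, and a particular statistical model may behave better. The upper bounds do not improve the estimate of $d_{\rm TV}(\mu_\Phi,\tilde\mu_\Phi)$ by $d_{\rm TV}(\mu,\tilde\mu)$, whose order is optimal by Remark 2. They improve the control of the posterior for perturbations that are small in the new metrics, such as those in Remark 9 and Proposition 14.
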